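\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{Ent}

\title{All Landscape Learners Can Fail in Stochastic Convex Optimization\\ An Empirical Risk Is Worth One Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

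\begin{document}
\maketitle

\begin{abstract}
Burla and Livni showed that every minimizer of the empirical risk can overfit in stochastic convex optimization. We ask whether the empirical risk, given as an entire function, contains the information needed to learn. We consider Lipschitz losses whose expectation is convex, which is all that Stochastic Gradient Descent (SGD) requires.

For sample size $m$, we construct a problem in dimension $\tilde O(m^3)$ with a smooth and strongly convex population risk. On this problem SGD has error $O(1/m)$, while \emph{every} learning rule that is a function of the empirical risk has constant error. If the gradients only have bounded second moments, dimension $\tilde O(m)$ suffices.

We then determine the minimax error of a learner that receives the empirical risks of $k$ disjoint batches. For $L$-Lipschitz losses and an $H$-smooth population risk it is $\Theta(\min\{L/\sqrt k,\,H/k^2\}+L/\sqrt m)$. Hence, in the worst case, unlimited access to the loss landscape of a batch is worth no more than one of its gradients.
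\end{abstract}

\section{Introduction}

Why does an overparameterized model generalize, when its training loss has many minima that do not? Most proposed answers point to a feature of the training loss. The good minima may have small norm \cite{neyshabur}, they may be flat \cite{keskar}, or they may occupy most of the volume, so that even a Guess \& Check procedure finds them \cite{chiang}. These explanations share a premise: someone who could inspect the whole loss landscape would be able to locate a good solution.

Stochastic Convex Optimization (SCO) is the standard model in which to test such ideas. Here SGD learns from a number of examples that does not depend on the dimension, although some Empirical Risk Minimizers (ERMs) overfit \cite{ssss,feldman}. Burla and Livni \cite{bl} proved that \emph{all} ERMs can overfit in linear dimension, which rules out Guess \& Check. Kale, Sekhari and Sridharan \cite{kss} proved that no fixed regularizer repairs ERM when only the population risk is convex. Each of these results excludes one way of reading the landscape. They leave the premise itself open:
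\begin{center}
If SGD learns from $m$ examples, can a good solution be recovered\\ from the empirical risk of these examples, by any method at all?
\end{center}

The answer depends on what is assumed to be convex. If every individual loss is convex, then it is positive, because regularized ERM attains the optimal rate \cite{be,ssss}. The guarantee of SGD, however, uses only the convexity of the population risk \cite{ny}. An explanation of that guarantee should apply under the same assumption, so this is the setting we study, as in \cite{kss}.

In this setting we show that the answer is negative. Call a learning rule a \emph{landscape learner} if it depends on the sample only through the empirical risk function. We construct a well-conditioned problem on which all landscape learners fail. The result covers approximate ERM with any tie-breaking rule, any regularizer (even one chosen after seeing the landscape), Gibbs sampling, selection of minima by the flatness of the training loss, and every full-batch optimizer run for any length of time.

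One might expect the empirical risk to lose very little. At every fixed point, its value and gradient are typically within $O(1/\sqrt m)$ of the truth. It is known to infinite precision, and in the construction of \cite{bl} it determines the sample up to order. To defeat every learner, we must make distributions with distant minimizers produce \emph{identical} empirical risks, while keeping their population risks convex.

\paragraph{The price of large batches.}
Between one landscape and $m$ separate losses lies the learner who sees the empirical risks of $k$ fixed batches. We determine its minimax error up to a universal constant, for all $k$ and $m$ and all Lipschitz and smoothness parameters. The optimal rate is attained by computing one gradient of each batch and then discarding the batch. Further epochs, higher derivatives, proximal steps and global search cannot improve it. In particular, without smoothness, the statistically optimal rate requires batches of constant size.

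\subsection{Related Work}

\paragraph{ERMs and regularization.}
The failure of ERM in SCO was discovered by Shalev-Shwartz et al.\ \cite{ssss}. Feldman \cite{feldman} obtained it in linear dimension, and Carmon, Livni and Yehudayoff \cite{cly} gave a nearly matching upper bound. Burla and Livni \cite{bl} passed from some ERM to all $O(m^{-3/2})$-approximate ERMs. Dauber et al.\ \cite{dauber} studied the limits of implicit regularization. All of these works have convex individual losses, so their instances are solved by a landscape learner.

The closest work in our setting is \cite{kss}. It constructs a hard instance for each data-independent regularizer, and proves a $\tilde\Omega(m^{-5/12})$ lower bound for Gradient Descent. We obtain a constant lower bound for these and all other uses of the empirical risk.

\paragraph{Full-batch and minibatch methods.}
Amir, Koren and Livni \cite{akl} separated Gradient Descent from SGD. Amir et al.\ \cite{ackl} showed that every full-batch first-order method needs $\Omega(1/\varepsilon^4)$ queries to reach error $\varepsilon$. This bounds the number of local queries, and enough queries do suffice in their setting. Our bounds place no limit on queries. For convex individual losses, minibatch proximal steps are statistically optimal at every batch size \cite{wws}. Our second main theorem shows how much is lost when convexity holds only in expectation.

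\paragraph{Techniques we borrow.}
Hiding a solution among the members of a random set comes from \cite{ssss,feldman}. Linear terms that mark sample-dependent coordinates appear in \cite{akl,ackl,bl}. The idea of a link that decodes one block of the parameter and steers another is from \cite{bl}. One-time pads were used for lower bounds in adaptive data analysis by Hardt and Ullman \cite{hu}. For many batches we use Nemirovski's function \cite{ny}, smoothed in the spirit of \cite{gn}. Our new ingredient is that each example erases, from the landscape of its own batch, exactly the keys needed to decrypt that example.

\section{Preliminaries and Setup}

Let $\W_d$ be the Euclidean unit ball of $\R^d$. An \emph{instance} consists of a compact convex set $\W\subseteq\W_d$, a distribution $D$ on a set $\mathcal Z$, and a loss $f:\W\times\mathcal Z\to\R$ that is continuously differentiable in $w$. For a sample $S=(z_1,\dots,z_m)\sim D^m$, the population and empirical risks are
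\[
F(w)=\E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1m\sum_{i=1}^m f(w,z_i).
\]
We always require $F$ to be convex. The functions $f(\cdot,z)$ need not be convex. In an \emph{$(L,H)$-instance}, $\|\nabla f(w,z)\|\le L$ for all $w,z$, and $F$ is $H$-smooth, meaning that $\nabla F$ is $H$-Lipschitz. We allow $H=\infty$. The \emph{excess risk} of $w$ is $F(w)-\min_{\W}F$.

\paragraph{Landscape learners.}
A \emph{$k$-landscape learner} fixes a partition of the indices $[m]$ into $k$ nonempty parts, which splits $S$ into batches $S_1,\dots,S_k$. It outputs a point of $\W$ that is an arbitrary randomized function of the functions $F_{S_1},\dots,F_{S_k}$. It may know $\W$, $f$ and the family from which $D$ is chosen, and its computation is unrestricted. A \emph{landscape learner} is the case $k=1$. Define the minimax risk
\[
\mathcal R(m,k;L,H)=\sup_{d,\W,\mathcal Z,f}\ \inf_{\text{$k$-landscape learners}}\ \sup_D\ \E[\text{excess risk}],
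\]
where $D$ ranges over the distributions that give an $(L,H)$-instance.

\paragraph{Stochastic gradient methods.}
Suppose that $\E\|\nabla f(w,z)\|^2\le L^2$ for every $w$. Then $T$ steps of SGD on fresh data have expected excess risk $O(L/\sqrt T)$ \cite{ny}. If $F$ is $\lambda$-strongly convex, this improves to $O(L^2/(\lambda T))$ \cite{rss}. If $F$ is $H$-smooth and the gradient estimates have variance at most $s^2$, accelerated SGD attains $O(H/T^2+s/\sqrt T)$ \cite{lan}. Taking one gradient from each of $k$ balanced batches gives $T=k$ and $s^2\le 2L^2k/m$. Therefore
\begin{equation}\label{eq:upper}
\mathcal R(m,k;L,H)=O\left(\min\left\{\frac L{\sqrt k},\frac H{k^2}\right\}+\frac L{\sqrt m}\right).
\end{equation}
The term $L/\sqrt m$ is necessary for every learner, already for linear losses in one dimension \cite{ny}.

\paragraph{Notation.}
Logarithms are natural, $\MI$ is mutual information and $\Ent$ is entropy. We fix a $C^\infty$ function $\omega:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $0\le\omega'\le2$.

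A \emph{$p$-random} subset $V$ of a finite set contains each element independently with probability $p$. It is \emph{planted at $a$} if it is conditioned to contain $a$. The planted law is at most $1/p$ times the unplanted law. Consequently $\MI(a;V)\le\log(1/p)$ when $a$ is random.

\section{Main Results}

\subsection{Lower Bounds for All Landscape Learners}

\begin{theorem}\label{thm:one}
There is a universal constant $c_0>0$ with the following property. For every $m$ there are a dimension $d=O(m^3\log(2m))$, a finite set $\mathcal Z$, a $1$-Lipschitz loss $f:\W_d\times\mathcal Z\to\R$, and a finite family of distributions, such that:
\begin{enumerate}
\item every distribution in the family has a $c_0$-strongly convex and $1$-smooth population risk;
\item for every landscape learner there is a distribution in the family on which, with probability at least $9/10$, its excess risk is at least $c_0$.
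\end{enumerate}
\end{theorem}

On every distribution in this family, one pass of SGD over the same sample has expected excess risk $O(1/m)$.

The analysis of SGD needs only a second-moment bound on the gradients, and this is also the assumption of \cite{kss}. Under that assumption the separation occurs in nearly linear dimension.

\begin{theorem}\label{thm:moment}
There is a universal constant $c_0>0$ such that for every sufficiently large $m$ there are $d=O(m\log m)$, a loss on $\W_d$, and a family of distributions with the following properties. Each distribution satisfies $\sup_w\E\|\nabla f(w,z)\|^2\le1$ and has a $c_0$-strongly convex and $1$-smooth population risk. For every landscape learner there is a distribution in the family on which, with probability at least $1/6$, its excess risk is at least $c_0$.
\end{theorem}

For Lipschitz losses, linear dimension is impossible. The next proposition follows from the standard method of noise addition \cite{bst,bnsssu}. It shows that Theorem~\ref{thm:one} requires $d=\Omega(m^2)$.

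\begin{proposition}\label{prop:noise}
There is a landscape learner whose expected excess risk on every $(1,\infty)$-instance in dimension $d$ is $O(d^{1/4}/\sqrt m)$.
\end{proposition}

\subsection{The Minimax Rate for Many Batches}

Our second main result shows that \eqref{eq:upper} is tight in every regime.

\begin{theorem}\label{thm:many}
For all $1\le k\le m$, $L>0$ and $H\in(0,\infty]$,
\[
\mathcal R(m,k;L,H)=\Theta\left(\min\left\{\frac L{\sqrt k},\frac H{k^2}\right\}+\frac L{\sqrt m}\right),
\]
with universal constants.
\end{theorem}

The first term does not decrease as the batches grow. It is the classical error of convex optimization with $k$ exact gradient queries. Substituting $k=m/b$ gives the largest batch size that is statistically harmless.

\begin{corollary}
Let $L=1$, and consider algorithms that access the data through the empirical risks of fixed batches of size $b$, for any number of epochs. Their optimal worst-case error is $\Theta(\sqrt{b/m})$ for $H=\infty$, and $\Theta(b^2/m^2+1/\sqrt m)$ for $H=1$. The rate $O(1/\sqrt m)$ is therefore attainable exactly when $b=O(1)$ in the first case and $b=O(m^{3/4})$ in the second.
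\end{corollary}

\section{Discussion}

Burla and Livni \cite{bl} ask what makes learning possible in SCO, given that typical minimizers do not explain it. In the generality in which SGD is guaranteed to work, no rule for selecting a point from the training loss can explain it. Averaging the losses destroys information that SGD uses, and Theorem~\ref{thm:many} says how many separate averages must be kept. These are worst-case statements, and they necessarily use non-convex individual losses. Some questions remain.

\paragraph{The dimension.}
For Lipschitz losses, the dimension at which all landscape learners can fail lies between $m^2$ and $m^3\log m$, up to constants. We do not know the right exponent. The construction for Theorem~\ref{thm:many} uses a convex subset of the ball, and its dimension is finite but grows extremely quickly with $k$. It would be interesting to make this dimension polynomial.

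\paragraph{Overlapping batches.}
Our partition into batches is fixed. With reshuffling, enough overlapping batch averages determine every individual loss by linear algebra. The intermediate case of a few reshuffles is open.

\section{Technical Overview}

We first prove Theorem~\ref{thm:moment}, which shows in a simple case how two distributions can share a landscape. We then describe the ideas behind the two main theorems.

\subsection{A simple proof under a second-moment bound}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Write $w=(u,v)\in\R^n\times\R$, with $n=\lceil Cm\log m\rceil$ for a large constant $C$. A distribution is indexed by a unit vector $\theta$ and a sign $b$. Let
\[
G(w)=\tfrac12\|w\|^2-\tfrac12\ip u\theta-\alpha bv\,\omega(8\ip u\theta).
\]
For a small constant $\alpha>0$, the Hessian of $G$ lies between $I/2$ and $3I/2$ on the ball. We have $G(\theta/2,\alpha b)=-1/8-\alpha^2/2$, whereas $G(w)\ge-1/8$ whenever $bv\le0$.

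Let $\theta'$ be a uniformly random unit vector with $\ip\theta{\theta'}=1-1/m$, and put
\begin{align*}
h_{\theta,\theta'}(u)&=\omega(8\ip u\theta)\,\omega(32m\ip u{\theta-\theta'}),\\
\Phi(w)&=\tfrac12\|w\|^2-\tfrac14\ip u{\theta+\theta'}-\alpha bv\big(h_{\theta,\theta'}(u)-h_{\theta',\theta}(u)\big).
\end{align*}
The loss of an example is $G$ with probability $1-1/m$. Otherwise it is $G+m(\Phi-G)$, with a fresh $\theta'$. Thus $F=\E\Phi$.

Fix $w$ and let $s=\ip u\theta$. By concentration on the sphere, $|m\ip u{\theta-\theta'}-s|<1/32$ except with probability $2e^{-\Omega(n/m)}\le m^{-4}$. On this event the following hold in a neighborhood of $u$.
\begin{itemize}
\item $h_{\theta,\theta'}$ equals its first factor. Indeed, if $s\ge1/8$, then the argument of the second factor exceeds $3$.
\item $h_{\theta',\theta}$ vanishes. Indeed, if $32m\ip u{\theta'-\theta}\ge1$, then $s<0$ and $\ip u{\theta'}<1/32$.
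\end{itemize}
So on this event $\Phi-G$ agrees near $w$ with $\frac14\ip u{\theta-\theta'}$. This linear function has mean $s/(4m)$ and squared gradient norm $1/(8m)$. Off the event, $\Phi-G$ and its first two derivatives are $O(m)$, because $\|\theta-\theta'\|^2=2/m$. It follows that $F-G$ and its Hessian are $O(1/m)$, and that
\[
\E\|\nabla f(w,z)\|^2\le O(1)+2m\,\E\|\nabla(\Phi-G)(w)\|^2=O(1).
\]

Now draw $(\theta,b)$ uniformly. With probability at least $1/e$, exactly one example is of the second kind, and then $F_S=\Phi$. The map $(\theta,\theta',b)\mapsto(\theta',\theta,-b)$ preserves both $\Phi$ and the joint law. Hence $b$ is independent of $\Phi$, and the output has $bv\le0$ with overall probability at least $1/(2e)>1/6$. Such an output has excess risk at least $\alpha^2/2-O(1/m)$. Dividing the loss by a constant completes the proof.
\end{proof}

\subsection{Erasing the key}

When gradients are bounded, one example cannot reshape the landscape, and the examples must cooperate. The parameter now has $K\approx m^2$ slots and a final block $v$. The optimum stores a key $b_j$ in slot $j$ and a secret $a^\star$ in $v$.

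Each example picks a slot $J$. Its linear term pulls every other slot towards its key, and pushes slot $J$ away from its key $m-1$ times as strongly. The push is negligible in the population risk. In the empirical risk it exactly cancels the pull of the other $m-1$ examples, so $b_J$ disappears. The same example holds the one-time pad $y=a^\star+b_J$. Its loss reads a key from slot $J$ of the current point, decrypts $y$, and pulls $v$ towards the result. SGD has usually filled slot $J$ before it meets this example. The landscape contains $m$ ciphertexts and none of their keys.

Reading a single slot costs a factor $\sqrt K$ in the Lipschitz constant. So decryption can only guide $v$ until its correlation with the secret reaches $K^{-1/2}$. Only $O(K)$ codewords can have a larger correlation with $v$. A sparse planted set then suffices to select the right one, and it discloses only $O(\log m)$ bits of the secret.

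\subsection{Many batches}

Different batches erase different slots, so we apply the idea recursively. The keys form a tree, and each key is encrypted under a few of its children. An example hides the children that it uses by adding large mean-zero noise to their part of the loss. Those children are then visible in one batch fewer. By induction, a key at height $r$ stays hidden from $r$ batches.

To obtain the sharp rate, we apply Nemirovski's function along each path of the tree. Its arguments are estimates of the progress made at the nodes of the path. These estimates are non-linear, but at any fixed point their expected curvature is small wherever it matters. A small quadratic term then makes the population risk exactly convex.

\section{Proof of Theorem~\ref{thm:one}}

The theorem follows from the next lemma, in which the loss need not be differentiable.

\begin{lemma}\label{lem:one}
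There is a universal constant $\alpha>0$ such that for every $m$ there are $d=O(m^3\log(2m))$, an $O(1)$-Lipschitz loss on $\W_d$, and a finite family $(D_\theta)$ of finitely supported distributions with the following properties. Each population risk satisfies $I/2\preceq\nabla^2F\preceq3I/2$. For uniformly random $\theta$, every landscape learner has excess risk at least $\alpha^2/8$ with probability at least $9/10$.
\end{lemma}

To deduce the theorem, replace $f(w,z)$ by $\E_\zeta f((1-\varepsilon)w+\varepsilon\zeta,z)$, where $\zeta$ has a smooth density supported inside the ball and $\varepsilon$ is a small constant. The new loss is differentiable, and its landscape is a function of the old landscape. The population risk changes uniformly by $O(\varepsilon)$, and its Hessian bounds are multiplied by $(1-\varepsilon)^2$. Finally, divide the loss by a constant and fix the worst $\theta$ for the learner.

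\subsection{Proof of Lemma~\ref{lem:one}}

Let $\beta(x)=(1-16\|x\|^2)_+^3$. In every dimension, its gradient and Hessian are bounded in norm by a universal constant $C_0\ge1$. Set
\[
\alpha=\frac1{6C_0},\qquad K=\left\lceil\max\{10m^2,4/\alpha^2\}\right\rceil,\qquad \tau=\frac1{\sqrt K},\qquad R=2K,\qquad p=\frac1{2R}.
\]
Let $\mathcal A=\mathbb F_2^n$, where $n$ is the least integer with $2^n\ge20R(4R)^m$. Then $n=O(m\log(2m))$.

We use two codebooks. By the Gilbert--Varshamov bound, there are vectors $(g_b)_{b\in\mathcal A}$ in dimension $O(n)$ with norm $1/2$ and pairwise distances at least $1/2$. Hence at most one of the bumps $\beta(x-g_b)$ is nonzero at any $x$. By the restricted isometry property of random sign matrices \cite{bddw}, there are unit vectors $(e_a)_{a\in\mathcal A}$ in dimension $O(Rn)$ such that $\sum_{a\in A}\ip v{e_a}^2\le2\|v\|^2$ whenever $|A|\le R$. Write $t_a(v)=\ip v{e_a}$. Since $R\tau^2=2$,
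\begin{equation}\label{eq:list}
|\{a:|t_a(v)|>\tau\}|<R\qquad\text{whenever }\|v\|\le1.
\end{equation}

The parameter is $w=(u_1,\dots,u_K,v)$, where each $u_j$ lies in the space of the first codebook and $v$ lies in that of the second. We use the Euclidean norm $\|w\|^2=\frac1K\sum_j\|u_j\|^2+\|v\|^2$, and the domain is its unit ball. The dimension is $O(Kn)=O(m^3\log(2m))$. Let $\clip$ denote truncation to $[-\tau,\tau]$.

\begin{claim}\label{cl:select}
For every $V\subseteq\mathcal A$ there is a $6$-Lipschitz function $T_V$, with $T_V(0)=0$, such that the following holds. If $V$ is $p$-random and planted at $a$, then $\E T_V(v)=t_a(v)-\clip(t_a(v))$ for all $\|v\|\le1$.
\end{claim}

\paragraph{The loss.}
A distribution is indexed by $\theta=(a^\star,b_1,\dots,b_K)\in\mathcal A^{K+1}$. To generate an example, draw independently a uniform $J\in[K]$, a uniform $\lambda\in\mathbb F_2^n$, and a $p$-random set $V\subseteq\mathcal A$ planted at $a^\star$. Put
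\[
x_j=\frac{1-m\one[j=J]}{1-m/K}\,g_{b_j},\qquad \xi_j(b)=(-1)^{\lambda\cdot(b+b_j)},\qquad y=a^\star+b_J.
\]
The example is $z=(x,\xi,J,y,V)$, and its loss is
\begin{align}
f(w,z)={}&\frac12\|w\|^2-\frac1K\sum_j\ip{u_j}{x_j}
-\alpha\,T_V(v)\cdot\frac1K\sum_j\sum_b\xi_j(b)\beta(u_j-g_b)\notag\\
&-\alpha\sum_b\xi_J(b)\,\beta(u_J-g_b)\,\clip(t_{y+b}(v)).\label{eq:loss}
\end{align}

We check that all four terms are $O(1)$-Lipschitz on the ball. This is clear for the first. For the second, $K\ge10m^2$ gives $\frac1K\sum_j\|x_j\|^2\le1$. In the third, each sum over $b$ is bounded by $1$ and is $C_0$-Lipschitz in $u_j$, because the bumps are disjoint. The fourth is $1$-Lipschitz in $v$ and $C_0\tau$-Lipschitz in $u_J$, and $\tau\|u_J-u_J'\|\le\|w-w'\|$.

\paragraph{The population risk.}
We have $\E x_j=g_{b_j}$ and $\E\xi_j(b)=\one[b=b_j]$. Let $B(u)=\frac1K\sum_j\beta(u_j-g_{b_j})$. By independence and Claim~\ref{cl:select}, the last two terms of \eqref{eq:loss} have expectations $-\alpha B\cdot(t_{a^\star}-\clip(t_{a^\star}))$ and $-\alpha B\cdot\clip(t_{a^\star})$. Therefore
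\[
F(w)=\frac1{2K}\sum_j\|u_j-g_{b_j}\|^2+\frac12\|v\|^2-\alpha B(u)\,t_{a^\star}(v)-\frac18 .
\]
On the ball, the Hessian of $B\,t_{a^\star}$ has norm at most $3C_0$. This gives $I/2\preceq\nabla^2F\preceq3I/2$.

The feasible point $u_j=g_{b_j}$, $v=\alpha e_{a^\star}$ has value $-1/8-\alpha^2/2$. On the other hand, let $t=\max\{t_{a^\star}(v),0\}$. Since $0\le B\le1$, we have $F(w)\ge-1/8+t^2/2-\alpha t$. As $\tau\le\alpha/2$,
\begin{equation}\label{eq:bad}
t_{a^\star}(v)\le\tau\quad\Longrightarrow\quad F(w)-\min F\ge\alpha^2/8.
\end{equation}

\paragraph{What the landscape reveals.}
Draw $\theta$ uniformly, and use a subscript $i$ for the variables $J,y,\lambda,V$ of the $i$-th example. Let $\mathcal E$ be the event that $J_1,\dots,J_m$ are distinct. It is independent of $\theta$, and $\P(\mathcal E)\ge1-m^2/(2K)\ge19/20$.

\begin{claim}\label{cl:dominate}
There is a probability law $Q$ on functions such that, for every $a\in\mathcal A$, the law of $F_S$ conditioned on $\mathcal E$ and on $a^\star=a$ is at most $(4R)^mQ$.
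\end{claim}

We first finish the proof of the lemma. Let $\hat v$ be the last block of the learner's output, with the learner extended arbitrarily to the support of $Q$. By Claim~\ref{cl:dominate} and \eqref{eq:list},
\[
\P\big(t_{a^\star}(\hat v)>\tau\mid\mathcal E\big)\le\frac{(4R)^m}{2^n}\sum_a\P_Q\big(t_a(\hat v)>\tau\big)\le\frac{(4R)^mR}{2^n}\le\frac1{20}.
\]
So $t_{a^\star}(\hat v)\le\tau$ with probability at least $9/10$, and \eqref{eq:bad} applies. It remains to prove the claims.

\begin{proof}[Proof of Claim~\ref{cl:select}]
For $A\subseteq\mathcal A$ let $\mu(A)=(1-p)^{-\min\{|A|,R\}}\in[1,2]$. For $h\in\R_{\ge0}^{\mathcal A}$, write $A_s=\{a':h_{a'}>s\}$ and define
\[
\Psi_V(h)=\int_0^\infty\mu(A_s)\one[V\cap A_s\ne\emptyset]\,ds-\int_0^\infty(\mu(A_s)-1)\,ds.
\]
The two integrands are monotone set functions that vanish on the empty set, and they are bounded by $2$ and $1$. Hence both integrals are monotone in $h$. Adding $\varepsilon$ to every coordinate of $h$ increases them by at most $2\varepsilon$ and $\varepsilon$. So $\Psi_V$ is $3$-Lipschitz in the $\ell_\infty$ norm.

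Suppose that $h$ has at most $R$ nonzero coordinates and that $V$ is planted at $a$. If $a\in A_s$, the difference of the integrands is $1$. If $a\notin A_s$, then $\P(V\cap A_s\ne\emptyset)=1-1/\mu(A_s)$, and the difference has mean $0$. Thus $\E\Psi_V(h)=h_a$. In view of \eqref{eq:list}, the claim holds for
\[
T_V(v)=\Psi_V\big(((t_{a'}(v)-\tau)_+)_{a'}\big)-\Psi_V\big(((-t_{a'}(v)-\tau)_+)_{a'}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:dominate}]
Let $\mathcal J=\{J_1,\dots,J_m\}$. On $\mathcal E$, the sample average of $x_j$ is exactly $0$ for $j\in\mathcal J$, and is $g_{b_j}/(1-m/K)$ for $j\notin\mathcal J$. The signs $\xi_j$ of the $i$-th example are determined by $\lambda_i$ and the bit $\lambda_i\cdot b_j$. For $j=J_{i'}$, this bit equals $\lambda_i\cdot y_{i'}+\lambda_i\cdot a^\star$. Consequently, on $\mathcal E$, the function $F_S$ is determined by
\[
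Y=\Big((J_i,\ y_i,\ \lambda_i,\ \lambda_i\cdot a^\star,\ V_i)_{i\le m},\ (b_j)_{j\notin\mathcal J}\Big).
\]
Given $a^\star$ and distinct $J_1,\dots,J_m$, the $y_i$ and the $b_j$ with $j\notin\mathcal J$ are independent and uniform. So the law of $Y$ depends on $a^\star$ only through the $m$ bits $\lambda_i\cdot a^\star$ and the $m$ planted sets. Replace these by independent fair bits and independent unplanted sets. The resulting law does not depend on $a^\star$, and the true law is at most $(2/p)^m=(4R)^m$ times it. Let $Q$ be its image under the map from $Y$ to $F_S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}

The upper bound is \eqref{eq:upper}, and the lower bound $\Omega(L/\sqrt m)$ is classical. The remaining term comes from the following lemma.

\begin{lemma}\label{lem:many}
For all $1\le k\le m$ there are a compact convex set $\mathcal K$ in a Euclidean ball of radius $\sqrt{k+1}$, a $C^\infty$ loss with gradient norm at most $15$ on $\mathcal K$, and a finite family $(D_\theta)$ of finitely supported distributions with the following properties. Each population risk is convex and $O(k)$-smooth on $\mathcal K$. For uniformly random $\theta$, every $k$-landscape learner has excess risk at least $3/8$ with probability at least $9/10$.
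\end{lemma}

Indeed, the loss $\kappa f(\sqrt{k+1}\,w,z)$ is defined on a subset of the unit ball. It is $O(\kappa\sqrt k)$-Lipschitz, its population risk is $O(\kappa k^2)$-smooth, and it forces excess risk $3\kappa/8$. Take $\kappa$ to be a small constant times $\min\{L/\sqrt k,H/k^2\}$.

\subsection{The construction}

Set
\[
\gamma=\frac1{24k},\qquad \mu=\frac1{8(k+1)},\qquad \delta=\frac{\mu\gamma^2}{60}.
\]
Let $\chi(q)=\omega(2+\Lambda^{-1}\log q)$, with $\chi(0)=0$. Choose $\Lambda$ so large that $|\chi'(q)|\le\delta/q$ and $|\chi''(q)|\le\delta/q^2$. Put $\sigma=e^{-\Lambda}/8$. Then $\chi(1)=1$ and $\chi=0$ on $[0,8\sigma]$. Finally, let
\[
\varepsilon=\sigma^2/2,\qquad \eta_k=1/40,\qquad \eta_{r-1}=\varepsilon\eta_r/(8m).
\]
The construction also has parameters $M_r,K_r,\tau_r,p_r,n_r,N_r$. We fix them at the end of this subsection.

\paragraph{The tree.}
The root has height $k$ and the leaves have height $0$. A node of height $r\ge1$ has children indexed by $[K_r]\times[n_r]$. Each node $I$ of height $r$ has a key $a_I\in\mathbb Z_{N_r}$ and a block $v_I\in\R^{\mathbb Z_{N_r}}$ of the parameter. The index $\theta$ is the list of all keys. We write $\one_a$ for a standard basis vector. The domain and norm are
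\[
\mathcal K=\{w:v_I\ge0\text{ and }\|v_I\|\le1\text{ for all }I\},\qquad
\|w\|^2=\sum_{r=0}^k\ \avg_{I\text{ of height }r}\|v_I\|^2 .
\]
We write $w_I$ for the blocks in the subtree of $I$, with the analogous norm. The notation $\avg_c$ denotes an average over the children of the node under discussion.

For $r\ge1$ we use a code $C_r:\mathbb Z_{N_r}\to\mathbb Z_{N_{r-1}}^{n_r}$ in which distinct codewords agree in at most $\varepsilon n_r$ positions. At most $2^{n_r}N_{r-1}^{(1-\varepsilon)n_r}$ words agree with a given word in more positions. So if $\log N_{r-1}\ge2/\varepsilon$, greedy selection gives such a code with
\begin{equation}\label{eq:rate}
\log N_r\ge\tfrac\varepsilon2\,n_r\log N_{r-1}.
\end{equation}

\paragraph{An example.}
An example contains the following data, drawn independently at each node $I$. Let $r$ be the height of $I$.
\begin{itemize}
\item A $p_r$-random set $V_I\subseteq\mathbb Z_{N_r}$ planted at $a_I$.
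\item If $I$ is a leaf, its key $a_I$.
\item If $I$ is not a leaf, then for each $l\in[n_r]$, a \emph{selected child} $c_l=(J_l,l)$ with an independent uniform $J_l\in[K_r]$, and the ciphertext $y_l=a_{c_l}+C_r(a_I)_l$. There is also an independent noise vector $U_l$, described below.
\end{itemize}

\paragraph{Decoding a key.}
At an internal node $I$, define for each $a\in\mathbb Z_{N_r}$
\[
s_a=\frac1{n_r}\sum_l v_{c_l}\big(y_l-C_r(a)_l\big),\qquad h(a)=\one[a\in V_I]\,\omega(s_a/\sigma),
\]
and let $e_I=2h/(1+\|h\|^2)$. At a leaf, let $e_I=\one_{a_I}$. In both cases $e_I\ge0$ and $\|e_I\|\le1$.

The scores $s_a$ are inner products of the vector $n_r^{-1/2}(v_{c_l})_l$ with unit vectors whose pairwise inner products are at most $\varepsilon$. For $w\in\mathcal K$ that vector has norm at most $1$. If $R$ of the scores are at least $\sigma$, then Cauchy--Schwarz gives $R^2\sigma^2\le R+\varepsilon R^2$. Hence
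\begin{equation}\label{eq:johnson}
|\{a:s_a\ge\sigma\}|\le2/\sigma^2 .
\end{equation}

Dots will denote derivatives at a fixed $w\in\mathcal K$ along a line with fixed direction $\dot w$. Put
\[
\rho_I^2=\|\dot v_I\|^2+\avg_c\|\dot v_c\|^2,
\]
omitting the second term at a leaf. We have $|\dot s_a|\le\sqrt{K_r}\,\rho_I$. By \eqref{eq:johnson}, at most $2/\sigma^2$ coordinates of $h$ have a nonzero derivative of any order. The map $h\mapsto2h/(1+\|h\|^2)$ has dimension-free bounds on its first two derivatives. Therefore
\begin{equation}\label{eq:decoder}
\|\dot e_I\|\le B_r\rho_I,\qquad\|\ddot e_I\|\le B_r\rho_I^2,
\end{equation}
where $B_r$ depends only on $\sigma$ and $K_r$.

\paragraph{Progress at a node.}
Let $x_I$ be $v_I$ with the coordinates outside $V_I$ set to zero. Let $q_I=\avg_c\|x_c\|^2$, and let $q_I=1$ at a leaf. Define
\[
\phi(x,e)=\omega(\|x\|/\tau_r)\,\|x\|+\big(1-\omega(\|x\|/\tau_r)\big)\ip xe,
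\]
\[
t_I=\chi(q_I)\,\phi(x_I,e_I),\qquad \tilde t_I=\chi(q_I)\,\|x_I\|.
\]
We will have $\tau_r\le\gamma/3$. Hence, on $\mathcal K$,
\begin{equation}\label{eq:public}
0\le t_I\le\tilde t_I\le\|x_I\|,\qquad\text{and }t_I=\tilde t_I\text{ unless both are less than }\gamma.
\end{equation}
The function $\tilde t_I$ depends on the example only through the planted sets.

\paragraph{The function along a path.}
Let $\zeta_0,\dots,\zeta_k$ be independent, with a smooth density supported on $[0,\gamma]$ and bounded by $2/\gamma$. Define
\[
\cN_r(t_0,\dots,t_r)=-\E\min_{0\le i\le r}(t_i+2i\gamma+\zeta_i).
\]
This function is smooth and convex, and $-\partial_i\cN_r$ is the probability that index $i$ attains the minimum. Its Hessian has nonpositive off-diagonal entries, zero row sums, and diagonal entries at most $2/\gamma$. Thus
\begin{equation}\label{eq:nem}
\|\nabla\cN_r\|_1=1,\qquad 0\preceq\nabla^2\cN_r\preceq(4/\gamma)\,\mathrm{Id}.
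\end{equation}
We also use the following \emph{chain property}. Suppose that $t\ge0$ and that $t_i<\gamma$ for some $i<r$. Then index $r$ never attains the minimum, at $t$ or near it. So $\cN_r=\cN_{r-1}$ there, and every derivative of $\cN_k$ that involves $t_r$ vanishes.

Let $g_I$ be the average of $\cN_r(t_{I_0},\dots,t_{I_r})$ over all paths $I=I_r,I_{r-1},\dots,I_0$ from $I$ to a leaf. For an internal node put $\Delta_I=g_I-\avg_cg_c$.

\paragraph{The loss.}
We define functions $\ell_I$ of $w_I$ by induction on the height. At a leaf, $\ell_I=g_I$. Let $\cL_{r-1}$ be the finite set of all functions that $\ell_c$ can equal at height $r-1$, over all keys and examples. Here we identify subtrees of equal height. At height $r$, each noise vector $U_l$ is uniform on $\{-M_r,\dots,M_r\}^{\cL_{r-1}}$, and
\[
\ell_I=\avg_c\ell_c+\Delta_I+\Xi_I,\qquad
\Xi_I(w_I)=\frac1{K_rn_r}\sum_{l=1}^{n_r}\ \sum_{\ell\in\cL_{r-1}}U_l(\ell)\,\ell(w_{c_l}).
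\]
The loss is $f=\ell_{\mathrm{root}}+\mu\|w\|^2$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
f=g_{\mathrm{root}}+\sum_{r=1}^k\ \avg_{I\text{ of height }r}\Xi_I+\mu\|w\|^2.
\end{equation}

\paragraph{The parameters.}
Suppose that the parameters below height $r\ge1$ are fixed. Then so is $\cL_{r-1}$. Let $G$ bound the gradient norms of its members on their compact domain. We choose the parameters at height $r$ in this order.
\begin{enumerate}
\item Let $M_r=m|\cL_{r-1}|$.
\item Take $K_r\ge(kM_r|\cL_{r-1}|G)^2$. By Cauchy--Schwarz, for every value of $n_r$,
\begin{equation}\label{eq:noise}
|\dot\Xi_I|\le\frac{M_r|\cL_{r-1}|G}{K_rn_r}\sum_l\|\dot w_{c_l}\|\le\frac{M_r|\cL_{r-1}|G}{\sqrt{K_r}}\|\dot w_I\|\le\frac{\|\dot w_I\|}k.
\end{equation}
\item Let $\tau_r=\min\{\gamma/3,\,1/(2B_r)\}$.
\item Take $p_r\le\sigma^2$ sufficiently small, and then $n_r$ sufficiently large, so that Claim~\ref{cl:curv} below holds and the code size in \eqref{eq:rate} satisfies
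\begin{equation}\label{eq:long}
\eta_r\log N_r\ge2m\log(1/p_r)\ge1.
\end{equation}
\end{enumerate}
At height $0$, let $\tau_0=\gamma/3$, take $p_0\le\sigma^2$ small enough for Claim~\ref{cl:curv}, and take $N_0$ large enough for \eqref{eq:long}. Note that \eqref{eq:long} at height $r-1$ gives the condition $\log N_{r-1}\ge2/\varepsilon$ that was needed for the code.

\subsection{Proof of Lemma~\ref{lem:many}}

Let $A_I$ be the fraction of children $c$ of $I$ with $t_c\ge\gamma$, and let $A_I=1$ at a leaf. The first claim controls the geometry of the loss.

\begin{claim}\label{cl:curv}
Suppose that $p_r$ is sufficiently small and, if $r\ge1$, that $n_r$ is sufficiently large, in terms of the parameters chosen before them. Then for all $\theta$, $w\in\mathcal K$ and $\dot w$, and every node $I$ of height $r$,
\[
A_I\dot t_I^{\,2}\le80\rho_I^2\quad\text{for every example},\qquad \E_z\big[A_I|\ddot t_I|\big]\le\mu\rho_I^2 .
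\]
\end{claim}

The second claim controls information. For a set $\cB\subseteq[k]$ of batches, let $X_I(\cB)$ consist of the planted sets of \emph{all} $m$ examples at all nodes in the subtree of $I$, together with the functions $\sum_{z\in S_j}\ell_I(\cdot,z)$ for $j\in\cB$.

\begin{claim}\label{cl:info}
Let $\theta$ be uniform. If $I$ has height $r$ and $|\cB|=r$, then $\MI(a_I;X_I(\cB))\le\eta_r\log N_r$.
\end{claim}

We derive the lemma from these claims and prove them afterwards.

\paragraph{Lipschitz continuity, convexity and smoothness.}
Let $\|\dot w\|=1$, and let $I_k,\dots,I_0$ be a uniformly random path from the root to a leaf. Put $\iota_0=1$ and $\iota_r=\one[t_{I_{r-1}}\ge\gamma]$. Conditioned on $I_r$, the mean of $\iota_r$ is $A_{I_r}$. Also, $\E_{\mathrm{path}}\sum_r\rho_{I_r}^2\le2$. Claim~\ref{cl:curv} therefore gives
\[
\E_{\mathrm{path}}\sum_r\iota_r\dot t_{I_r}^{\,2}\le160,\qquad
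\E_z\E_{\mathrm{path}}\sum_r\iota_r|\ddot t_{I_r}|\le2\mu .
\]
Writing $t=(t_{I_0},\dots,t_{I_k})$, we have
\[
\dot g_{\mathrm{root}}=\E_{\mathrm{path}}\ip{\nabla\cN_k}{\dot t},\qquad
\ddot g_{\mathrm{root}}=\E_{\mathrm{path}}\big[\dot t^{\top}\nabla^2\cN_k\,\dot t+\ip{\nabla\cN_k}{\ddot t}\big].
\]
By the chain property, only coordinates with $\iota_r=1$ contribute. So \eqref{eq:nem} yields
\[
|\dot g_{\mathrm{root}}|\le\sqrt{160}<13,\qquad -2\mu\le\E_z\ddot g_{\mathrm{root}}\le640/\gamma+2\mu .
\]
By \eqref{eq:unroll} and \eqref{eq:noise}, the gradient of the loss has norm at most $13+1+2\mu\sqrt{k+1}\le15$. The noise has mean zero, so $F=\E_zg_{\mathrm{root}}+\mu\|w\|^2$. Its Hessian lies between $0$ and $640/\gamma+4\mu=O(k)$.

\paragraph{A good point reveals the root key.}
At the point with $v_I=\one_{a_I}$ for all $I$, every $t_I$ equals $1$. Hence $\min F\le-1+\mu(k+1)=-7/8$. At any $w\in\mathcal K$ we have $\cN_k\ge-t_{\mathrm{root}}-(2k+1)\gamma$. By \eqref{eq:public},
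\[
F(w)\ge-\E\|x_{\mathrm{root}}\|-\tfrac18\ge-v_{\mathrm{root}}(a_{\mathrm{root}})-\sqrt{p_k}-\tfrac18\ge-v_{\mathrm{root}}(a_{\mathrm{root}})-\tfrac14 .
\]
So excess risk below $3/8$ requires $v_{\mathrm{root}}(a_{\mathrm{root}})>1/4$. At most $16$ coordinates of $v_{\mathrm{root}}$ exceed $1/4$.

The $k$ landscapes are determined by $X_{\mathrm{root}}([k])$. By Fano's inequality for lists and Claim~\ref{cl:info}, a list of $16$ keys computed from them contains $a_{\mathrm{root}}$ with probability at most
\[
\frac{\eta_k\log N_k+\log2}{\log(N_k/16)}\le4\eta_k=\frac1{10}.
\]
Here we used $\log N_k\ge40$, which follows from \eqref{eq:long}. This proves the lemma.\qed

\subsection{Proof of Claim~\ref{cl:curv}}

Drop the subscript $I$ and normalize $\rho_I=1$. For $x,e\ge0$ with $\|e\|\le1$,
\[
\|\nabla_x\phi\|\le1+\frac2{\tau_r}\cdot2\tau_r=5,\qquad \|\nabla_e\phi\|\le2\tau_r .
\]
By \eqref{eq:decoder} and the choice of $\tau_r$, it follows that $|\dot\phi|\le6$. Also $0\le\phi\le1$.

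We have $|\dot q|\le2\sqrt q$ and $|\ddot q|\le2$. Therefore the derivatives of $\chi(q)$ satisfy $|\dot\chi|\le2\delta/\sqrt q$ and $|\ddot\chi|\le6\delta/q$, and they vanish if $q=0$. By \eqref{eq:public} and Markov's inequality, $A\le q/\gamma^2$. Since $t=\chi\phi$ and $A,q\le1$, we obtain
\[
A\dot t^{\,2}\le\frac{8\delta^2}{\gamma^2}+72\le80,\qquad
A|\ddot t|\le\frac q{\gamma^2}\left(\frac{6\delta}q+\frac{24\delta}{\sqrt q}\right)+\chi|\ddot\phi|\le\frac\mu2+\chi|\ddot\phi| .
\]
It remains to show that $\E[\chi|\ddot\phi|]\le\mu/2$.

Call the example \emph{good} if either $\chi(q)=0$, or $e_I=\one_{a_I}$ in a neighborhood of $w$. At a leaf every example is good. At an internal node, let $\pi=\avg_cv_c(a_c)^2$, which is not random. There are two cases.
\begin{itemize}
\item Suppose that $\pi\le4\sigma$. Then $\E q\le\pi+p_{r-1}\le5\sigma$, and $q$ is an average of at least $n_r$ independent variables in $[0,1]$. By Hoeffding's inequality, $q\le8\sigma$ except with probability $e^{-n_r\sigma^2}$. In that case $\chi(q)=0$.
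\item Suppose that $\pi>4\sigma$. The true score $s_{a_I}=\frac1{n_r}\sum_lv_{c_l}(a_{c_l})$ is an average of independent variables in $[0,1]$, with mean $\avg_cv_c(a_c)\ge\pi$. It exceeds $2\sigma$ except with probability $e^{-n_r\sigma^2}$. The scores are independent of $V_I$. So by \eqref{eq:johnson}, except with probability $2p_r/\sigma^2$, every other member of $V_I$ has score less than $\sigma$. When both events hold, $h=e_I=\one_{a_I}$ near $w$.
\end{itemize}
Thus the example is good except with probability $e^{-n_r\sigma^2}+2p_r/\sigma^2$.

On $\{\|x\|,\|e\|\le1\}$, the first three derivatives of $\phi$ have operator norms bounded in terms of $\tau_r$ alone. With \eqref{eq:decoder}, this bounds $|\ddot\phi|$ for every example in terms of $\tau_r$ and $B_r$.

Now suppose that $e_I=\one_{a_I}$ near $w$. Then $\ddot\phi=\nabla_x^2\phi(x,\one_{a_I})[\dot x,\dot x]$. Let $x^\perp$ and $\dot x^\perp$ be the components of $x$ and $\dot x$ orthogonal to $\one_{a_I}$. We have $\phi(s\one_{a_I},\one_{a_I})=s$ for all $s>-\tau_r$. So $\ddot\phi$ would vanish if both components were removed. The bounds on the second and third derivatives then show that $|\ddot\phi|$ is at most $\|x^\perp\|+\|\dot x^\perp\|$ times a constant that depends only on $\tau_r$. Each coordinate other than $a_I$ belongs to $V_I$ with probability $p_r$. Hence $\E\|x^\perp\|^2\le p_r$ and $\E\|\dot x^\perp\|^2\le p_r$.

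Altogether,
\[
\E[\chi|\ddot\phi|]\le B'\left(2\sqrt{p_r}+2p_r/\sigma^2+e^{-n_r\sigma^2}\right),
\]
where $B'$ depends only on $\tau_r$ and $B_r$. At a leaf only the first term is present, and $B'$ depends only on $\tau_0$. In particular, $B'$ does not depend on $p_r$, $n_r$ or $N_r$. The right-hand side is at most $\mu/2$ once $p_r$ is small and $n_r$ is large.\qed

\subsection{Proof of Claim~\ref{cl:info}}

We use induction on $r$. At a leaf, $X_I(\emptyset)$ consists of $m$ planted sets that are independent given $a_I$. The information is at most $m\log(1/p_0)\le\eta_0\log N_0$.

Let $r\ge1$. Reveal, and condition on, the choices of selected children at $I$ in all examples. These choices are independent of the keys and of all the other random draws. Let $\mathcal C$ be the set of children selected by some example in a batch from $\cB$. Then $|\mathcal C|\le mn_r$. For a child $c\in\mathcal C$ whose second index is $l$, write $y_c=a_c+C_r(a_I)_l$ for its ciphertext.

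For each child $c$, let $Y_c$ consist of the planted sets of all examples in the subtree of $c$, together with the functions
\[
\sum_{z\in S_j}\Big(\ell_c(\cdot,z)+\one[z\text{ selects }c]\sum_{\ell\in\cL_{r-1}}U^{z,c}(\ell)\,\ell\Big),\qquad j\in\cB.
\]
Here $U^{z,c}$ is the noise vector that $z$ attaches to $c$.

\paragraph{Splitting the information among the children.}
The function $\Delta_I$ is an average of $\cN_r-\cN_{r-1}$ over paths. By \eqref{eq:public} and the chain property, it does not change if we replace $t$ by $\tilde t$ at every proper descendant of $I$. Indeed, whenever the two differ at a descendant on a path, that path contributes zero in both versions. So $\Delta_I$ is determined by the planted sets and the ciphertexts at $I$. Consequently $X_I(\cB)$ is a function of the $m$ planted sets at $I$, the variables $Y_c$, and the ciphertexts $(y_c)_{c\in\mathcal C}$.

The pairs $(a_c,Y_c)$ are independent of each other, of $a_I$, and of the planted sets at $I$. Mutual information is subadditive over observations that are conditionally independent given $a_I$. Hence
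\begin{equation}\label{eq:split}
\MI(a_I;X_I(\cB))\le m\log(1/p_r)+\sum_{c\in\mathcal C}\MI(a_I;y_c,Y_c).
\end{equation}
Moreover, $Y_c$ is independent of $a_I$, and $y_c$ is a shift of $a_c$ once $a_I$ is given. Therefore
\begin{equation}\label{eq:pad}
\MI(a_I;y_c,Y_c)=\MI(a_I;y_c\mid Y_c)\le\log N_{r-1}-\Ent(a_c\mid Y_c)=\MI(a_c;Y_c).
\end{equation}

\paragraph{A selected child loses one batch.}
Fix $c\in\mathcal C$, and fix an example that selects it, in a batch $j\in\cB$. Let $U$ be the noise vector that this example attaches to $c$. For $\ell\in\cL_{r-1}$, let $\nu(\ell)\in\{0,\dots,m\}$ count the examples $z\in S_j$ with $\ell_c(\cdot,z)=\ell$. Put $X'=X_c(\cB\setminus\{j\})$.

The variable $Y_c$ is a function of $X'$, of $\nu+U$, and of the other noise vectors attached to $c$. Those other vectors are independent of $(a_c,X',\nu,U)$. Since $U$ is uniform and independent of $(a_c,X',\nu)$,
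\[
\MI(a_c;\nu+U\mid X')\le\Ent(\nu+U)-\Ent(U)\le|\cL_{r-1}|\log\frac{2M_r+1+m}{2M_r+1}\le1 .
\]
The induction hypothesis and \eqref{eq:long} now give
\[
\MI(a_c;Y_c)\le\eta_{r-1}\log N_{r-1}+1\le2\eta_{r-1}\log N_{r-1}.
\]
Substituting into \eqref{eq:split} and \eqref{eq:pad}, and then using \eqref{eq:long} and \eqref{eq:rate},
\[
\MI(a_I;X_I(\cB))\le m\log\frac1{p_r}+2mn_r\eta_{r-1}\log N_{r-1}
\le\left(\frac{\eta_r}2+\frac{4m\eta_{r-1}}\varepsilon\right)\log N_r=\eta_r\log N_r .
\]
This holds for every value of the selections at $I$. They are independent of $a_I$, so the bound also holds without conditioning.\qed

\section{Proof of Proposition~\ref{prop:noise}}

Assume that $m\ge\sqrt d$, since otherwise the bound is trivial. Let $T=\lceil m/\sqrt d\rceil$, and let $w^\star$ minimize $F$. Start from a fixed $w_1\in\W$ and iterate
\[
w_{t+1}=\Pi_\W\big(w_t-T^{-1/2}(\nabla F_S(w_t)+\xi_t)\big),
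\]
with independent $\xi_t\sim N(0,I/d)$. Output the average $\bar w$ of $w_1,\dots,w_T$. Since $\E\|\nabla F_S(w_t)+\xi_t\|^2\le2$, telescoping $\|w_t-w^\star\|^2$ gives
\[
\frac1T\sum_t\E\ip{\nabla F_S(w_t)}{w_t-w^\star}\le\frac3{\sqrt T}.
\]
Replacing one example changes $\nabla F_S$ by at most $2/m$ at every point. By the chain rule, the KL divergence between the laws of the two trajectories is at most $2Td/m^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{Td}/m$.

The quantity $\ip{\nabla f(w,z)}{w-w^\star}$ lies in $[-2,2]$. Exchanging each $z_i$ with an independent copy therefore gives
\[
\E\ip{\nabla F(w_t)-\nabla F_S(w_t)}{w_t-w^\star}\le4\sqrt{Td}/m.
\]
By convexity of $F$, we conclude that $\E F(\bar w)-F(w^\star)\le3/\sqrt T+4\sqrt{Td}/m=O(d^{1/4}/\sqrt m)$.\qed

\begin{thebibliography}{99}\small

\bibitem{ackl} I.~Amir, Y.~Carmon, T.~Koren and R.~Livni. Never go full batch (in stochastic convex optimization). \emph{NeurIPS}, 2021.

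\bibitem{akl} I.~Amir, T.~Koren and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.

\bibitem{bddw} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28, 2008.

\bibitem{bnsssu} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.

\bibitem{bst} R.~Bassily, A.~Smith and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.

\bibitem{bl} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem{cly} D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. \emph{AISTATS}, 2024.

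\bibitem{chiang} P.~Chiang, R.~Ni, D.~Y.~Miller, A.~Bansal, J.~Geiping, M.~Goldblum and T.~Goldstein. Loss landscapes are all you need: neural network generalization can be explained without the implicit bias of gradient descent. \emph{ICLR}, 2023.

\bibitem{dauber} A.~Dauber, M.~Feder, T.~Koren and R.~Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. \emph{NeurIPS}, 2020.

\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.

\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

\bibitem{hu} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.

\bibitem{kss} S.~Kale, A.~Sekhari and K.~Sridharan. SGD: the role of implicit regularization, batch-size and multiple epochs. \emph{NeurIPS}, 2021.

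\bibitem{keskar} N.~S.~Keskar, D.~Mudigere, J.~Nocedal, M.~Smelyanskiy and P.~T.~P.~Tang. On large-batch training for deep learning: generalization gap and sharp minima. \emph{ICLR}, 2017.

\bibitem{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.

\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{neyshabur} B.~Neyshabur, R.~Tomioka and N.~Srebro. In search of the real inductive bias: on the role of implicit regularization in deep learning. arXiv:1412.6614, 2014.

\bibitem{rss} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.

\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.

\bibitem{wws} J.~Wang, W.~Wang and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.

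\end{thebibliography}

\end{document}
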